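# The Second-Order Sum Rate of the MIMO Quasi-Static Rayleigh Fading Channel with Non-Cooperating Transmit Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N\times K$ quasi-static Rayleigh fading channel, known only to the receiver, when each transmit antenna belongs to a separate user. The dimensions $N$, $K$ and the block-length $n$ grow in fixed proportion, and all messages must be decoded. Under a per-codeword energy constraint, we determine the second-order sum rate for every error probability. Its normal approximation is shifted by an explicit constant, and joint encoding under the same per-antenna constraints does no better. Under a per-user codebook-average constraint, we determine the second-order sum rate for all error probabilities below an explicit threshold. It is the value of a scalar optimization over the variance of the codeword energy, whose solution can lie strictly between spherical and i.i.d. Gaussian codebooks.

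## I. Introduction

The second-order coding rate measures how quickly codes of growing length can approach capacity [2], [3]. For fading channels with a fixed number of antennas, it was studied in [4], [5]. Hoydis, Couillet and Piantanida [1] let the antenna numbers grow with the block-length. They proved a central limit theorem (CLT) for the information density of an arbitrary codeword of given total energy. For rates $C+r/\sqrt{nK}$ per transmit antenna with $r\le0$, they deduced that the optimal error probability lies between $\Phi(r/\theta_-)$ and $\Phi(r/\theta_+)$. Bounds of the same form were obtained for Rayleigh-product channels in [6].

In [1], the antennas share one encoder and one energy budget. Neither matters to first order, since $KC$ is also the sum capacity of $K$ separate users [7]. We ask whether the antennas can still be separated for free at second order. The question is particular to this regime. The second-order term has size $\sqrt{nK}\asymp K$, so every $O(1)$ loss per user contributes to it.

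For the Gaussian multiple-access channel with a fixed number of users, spherical codebooks were analyzed in [9], [10], and Kosut [11] proved a converse of the correct order $\sqrt n$. Tan [12] found the exact second-order region at the two-user corner points, and [13] reports that the sum-rate face has since been settled. These results concern unfaded channels and leave constants per user in the remainder. The capacity results for growing user populations in [14], [15] are first-order. We know of no earlier matching second-order bounds when the number of users is proportional to the block-length.

### A. Contribution and outline

Let $\delta$ be the limiting output signal-to-interference-plus-noise ratio of the linear minimum mean-square error (MMSE) receiver [8], and let $\gamma=\delta/(1+\delta)$. If every codeword of every user has energy at most $n$, we prove that the optimal error probability at second-order rate $r$ is exactly
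$$\Phi\Big(\frac{r+b_0/\sqrt\beta}{\theta_+}\Big),\qquad b_0=-\tfrac12\big[\log(1-\gamma^2)+\gamma^2\big],\quad \beta=\frac nK,$$
for every real $r$.

If only the average energy of each codebook is constrained, a user can reduce the loss $b_0$ by letting its codeword energy fluctuate. Independent users cannot make these fluctuations cancel, so the dispersion increases. We find the optimal compromise, with a converse over all codes, for error probabilities below an explicit threshold.

Section II gives the model and Section III the results. The proofs are in the appendices. They use the CLT of [1], comparison with a Gaussian output law as in [1], [9], and mixtures of auxiliary output laws as in [2], [19]. The main new step is to evaluate the likelihood ratio to the Gaussian output within a factor $e^{o(K)}$, and to show that no code avoids this cost.

### Notation and definitions

Logarithms are natural. The standard normal distribution function and density are $\Phi$ and $\varphi$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ are the spectral, Frobenius and Schatten-4 norms. For vectors, $|\cdot|$ is the Euclidean norm. An index set as a subscript denotes restriction.

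We write $O_P$ and $o_P$ for orders in probability. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(K^{-p})$ for every $p$. An estimate that holds along every deterministic sequence of inputs from given sets holds uniformly on those sets. We may therefore apply it conditionally on a random input.

## II. Channel model and problem statement

After division by the noise level $\sigma>0$, the channel of [1] is
$$Y=GX+W,\qquad G=\frac{H}{\sigma\sqrt K}.$$
Here $H\in\mathbb C^{N\times K}$ and $W\in\mathbb C^{N\times n}$ have independent $\mathcal{CN}(0,1)$ entries and are independent of $X\in\mathbb C^{K\times n}$. Only the receiver knows $H$. We let $K\to\infty$ with $n/K=\beta$, $N/K=c$ and $\sigma$ fixed.

**Definition 1 (Codes).** User $k$ maps a message, uniform on $\{1,\dots,M_k\}$, to the $k$th row $x_k$ of $X$. The messages are independent. The error probability is the probability, over the messages, $H$ and $W$, that at least one message is decoded incorrectly. We write $\mathsf M=\prod_kM_k$.

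The supremum of $\mathsf M$ over codes with error probability at most $\varepsilon$ is denoted by

- $\mathsf M_{\max}(\varepsilon)$ if $|x_k|^2\le n$ is required for every codeword of every user;
- $\mathsf M_{\rm av}(\varepsilon)$ if only $\mathbb E|x_k|^2\le n$ is required for every $k$.

Let $\delta>0$ solve $\sigma^2\delta+\delta/(1+\delta)=c$, put $\gamma=\delta/(1+\delta)$, and set
$$C=\log(1+\delta)+c\log\Big(1+\frac1{\sigma^2(1+\delta)}\Big)-\gamma,\qquad \theta_+^2=-\beta\log\Big(1-\frac{\gamma^2}c\Big)+\gamma(2-\gamma).$$
These are the constants of [1]. Indeed, the derivative $\delta'$ with respect to $\sigma^2$ satisfies $\delta'(\sigma^2+(1+\delta)^{-2})=-\delta$. Hence the expression $c+\sigma^4\delta'-\delta'(1+\delta)^{-4}$ used there equals $\gamma(2-\gamma)$.

Define
$$R=\mathbf I+GG^{\sf H},\qquad T=G^{\sf H}R^{-1}G,\qquad B=\tfrac1nXX^{\sf H}-\mathbf I,$$
$$u_k=|x_k|^2/n,\qquad d_k=u_k-1=B_{kk},\qquad \xi_k=\sqrt n\,d_k.$$
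Let $p(Y|X,G)$ be the channel density and $q(Y|G)$ the output density for an i.i.d. $\mathcal{CN}(0,1)$ input. The Gaussian information density is
$$\imath=\log\frac pq=n\log\det R+\operatorname{tr}Y^{\sf H}R^{-1}Y-\|W\|_F^2.$$
We use the following known facts.

**Theorem 1 ([1, Theorems 1, 2 and 4]).** *We have $\mathbb E\log\det R=KC+O(K^{-1})$ and $K^{-1}\mathbb E\operatorname{tr}T=\gamma+O(K^{-2})$. For deterministic inputs with $\operatorname{tr}B=0$ and $\beta K^{-1}\operatorname{tr}B^2\to1$,*
$$(\imath-nKC)/\sqrt{nK}\Rightarrow\mathcal N(0,\theta_+^2).$$

## III. Main results

For $v\ge0$, define
$$\theta_v=\sqrt{\theta_+^2+\gamma^2v},\qquad y_v=1-\gamma^2+\gamma^2v,\qquad b_v=\tfrac12(y_v-1-\log y_v).$$

**Theorem 2 (Per-codeword constraint).** *For every $\varepsilon\in(0,1)$,*
$$\log\mathsf M_{\max}(\varepsilon)=nKC+\sqrt{nK}\,\theta_+\Phi^{-1}(\varepsilon)-Kb_0+o(K).\tag{1}$$
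*The same expansion holds if a single encoder chooses all rows, subject to $|x_k|^2\le n$ for every $k$.*

**Theorem 3 (Codebook-average constraint).** *For every $\varepsilon\in(0,1)$, $\log\mathsf M_{\rm av}(\varepsilon)=nKC+O(K)$. If*
$$\varepsilon\le\tfrac12\qquad\text{and}\qquad\sqrt\beta\,\varphi(\Phi^{-1}(\varepsilon))\le(1-\varepsilon)\theta_+,\tag{2}$$
*then*
$$\log\mathsf M_{\rm av}(\varepsilon)=nKC+\max_{0\le v\le1}\Big\{\sqrt{nK}\,\theta_v\Phi^{-1}(\varepsilon)-Kb_v\Big\}+o(K).\tag{3}$$

*Proof.* Both theorems are proved in Appendix B. ∎

Since $\varphi/\Phi$ decreases to zero, condition (2) describes a nonempty interval $(0,\varepsilon_0]$.

**Remark 1 (Codebook size).** Both (1) and (3) are achieved with equal $M_k$. Dividing by $K$ therefore gives the largest common codebook size up to a factor $1+o(1)$. Under the per-codeword constraint it is
$$(1+o(1))\exp\big(nC+\sqrt\beta\,\theta_+\Phi^{-1}(\varepsilon)-b_0\big).$$

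**Remark 2 (On the quantity $b_v$).** The parameter $v$ is the variance of $\xi_k$. It is $0$ for spherical codewords and $1$ for Gaussian ones. The receiver can measure the energy of each user's linear MMSE estimate. After normalization, these $K$ measurements have variance $y_v$, against $1$ under $q$. The loss per user, $b_v$, is the relative entropy of $\mathcal N(0,y_v)$ with respect to $\mathcal N(0,1)$.

**Remark 3 (Optimal energy variance).** Let $z=-\Phi^{-1}(\varepsilon)>0$. The derivative of the objective in (3) has the sign of
$$\theta_v(1-y_v)/y_v-z\sqrt\beta.$$
This is strictly decreasing in $v$, because $\theta_v^2\ge\gamma^2\ge1-y_v$. The maximizer $v^*$ is thus unique. It equals $0$ if $z\sqrt\beta\ge\theta_+\gamma^2/(1-\gamma^2)$ and lies in $(0,1)$ otherwise. In both cases, (3) is strictly below the second-order rate $\theta_+\Phi^{-1}(\varepsilon)$ achieved in [1].

**Remark 4 (Role of independence).** Under the codebook-average constraint, a joint encoder can silence all antennas with probability almost $\varepsilon$ and spend the saved energy otherwise. As for a single antenna [16], this raises the first-order rate. The converse in Theorem 3 therefore has to use the independence of the users. Energy variance also affects the single-user second-order rate [17], where it acts through power control.

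**Remark 5 (A restriction on $\varepsilon$ is necessary).** If $\gamma\sqrt\beta\,\varphi(\Phi^{-1}(\varepsilon))>(1-\varepsilon)\theta_1$, occasional silence of individual users strictly beats (3); see Appendix B. This occurs, for example, when $c\ge3$, $\beta$ is large and $\varepsilon$ is close to $1/2$.

For illustration, take $c=2$, $\beta=16$ and $\sigma^{-2}=10$ dB, one of the settings of [1]. Then (2) holds for all $\varepsilon\le0.48$. At $\varepsilon=10^{-2}$, the loss relative to the achievable rate of [1] is about $0.49$ nats per user in (1). In (3) it is about $0.45$, with $v^*\approx0.11$. On this scale, the two bounds of [1] differ by about $0.008$.

## IV. Summary and directions for future work

Giving each antenna its own energy budget shifts the second-order rate by an explicit amount. Under per-codeword constraints, separating the encoders costs nothing further. Under codebook-average constraints and condition (2), the optimal codes trade this shift against dispersion. The second-order term under the average constraint remains open when (2) fails.

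## Appendix A. Auxiliary results on information spectrum

The first two lemmas are standard.

**Lemma 1 ([18], [2]; see [1, Lemma 1]).** *For any code with $\mathsf M$ messages and error probability at most $\varepsilon$, and any conditional density $q^*(Y|G)$,*
$$1-\varepsilon\le\Pr\big[\log(p/q^*)\ge\log\mathsf M-\sqrt K\big]+e^{-\sqrt K}.$$

**Lemma 2 (Threshold decoding; cf. [20]).** *Let each user draw $M$ codewords independently from a law $P$. For $S\subset[K]$ with $s=|S|$, let $p_S$ be the density of $Y$ given $(X_{S^c},G)$, and put $t_s=\log\binom Ks+2\log K$. The ensemble error probability is at most*
$$\Pr\big[\exists S\ne\emptyset:\ \log(p/p_S)\le s\log M+t_s\big]+1/K.$$

*Proof.* Decode to a tuple that exceeds all the thresholds. A tuple differing from the true one exactly on $S$ exceeds threshold $S$ with probability at most $M^{-s}e^{-t_s}$. Sum over such tuples and over $S$. ∎

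The next two propositions are proved in Appendix D.

**Proposition 1 (An auxiliary output law).** *There are conditional densities $q^*$, a function $\psi$, and constants $t>0$ and $0<a\le t\gamma$ such that $\imath^*=\log(p/q^*)$ has the following properties.*

*(i) Uniformly over all deterministic $X$,*
$$\imath^*\le nKC+n\sum_k\psi(u_k)+O_P(K),$$
*and for all $u\ge0$,*
$$e^{t\psi(u)}\le1+t\gamma(u-1)-a(\sqrt u-1)^2.\tag{4}$$

*(ii) Consider deterministic inputs with $|d|^2=O(1)$ and $\sum_kd_k=O(1)$. Let $J\subset[K]$ satisfy $|J|\le K^{1/8}$ and $\beta\sum_{k\notin J}d_k^2\to v$. Put*
$$\Lambda_J=\gamma\sum_{k\notin J}d_k+\sum_{k\in J}\log(1+\gamma d_k).$$
*Then, uniformly in $x\in\mathbb R$,*
$$\Pr\big[\imath^*\ge nKC+n\Lambda_J-Kb_{v\wedge1}+x\sqrt{nK}\big]\le\Phi(-x/\theta_+)+o(1).$$

For achievability, let $P_0$ be uniform on the sphere $|x|^2=n$. For $0<v<1$, let $P_v$ have density
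$$w(x)=Z_n^{-1}e^{-\lambda(\xi-a_n)^2/2},\qquad \xi=\frac{|x|^2-n}{\sqrt n},\quad\lambda=\frac1v-1,\tag{5}$$
with respect to $\mathcal{CN}(0,\mathbf I_n)$, where $a_n\to0$. By the scalar CLT, $Z_n\to\sqrt v$, and under $P_v$ the variable $\xi$ converges to $\mathcal N(0,v)$ with all moments.

If $a_n$ is replaced by a constant $a'$, the mean of $\xi$ tends to $(1-v)a'$. By the intermediate value theorem, for any fixed real $\alpha$ we can therefore choose $a_n\to0$ so that $\mathbb E|x|^2=n+\alpha$. For $v=0$ we set $\alpha=0$.

**Proposition 2 (Random coding).** *Let $0\le v<1$ and $K\log M=nKC+r\sqrt{nK}+o(K)$. Codebooks of size $M$ drawn from $P_v$ have ensemble error probability at most*
$$\Phi\Big(\frac{r+(b_v-\gamma\alpha)/\sqrt\beta}{\theta_v}\Big)+o(1).$$

## Appendix B. Proofs of Theorems 2 and 3

### A. Achievability

Proposition 2 with $v=0$ gives the lower bound in (1). It also gives $\log\mathsf M_{\rm av}(\varepsilon)\ge nKC-O(K)$.

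For (3), take $0<v<1$ and $\alpha<0$. By Chebyshev's inequality, some codebook violates its average constraint with probability $O(Kn/M)\to0$. An admissible code with the error bound of Proposition 2 therefore exists. Let $\alpha\uparrow0$ and use continuity in $v$.

For Remark 5, fix $\nu>0$ and take $\alpha<\nu\beta$. Add zero codewords forming a fraction $(\nu+o(1))/K$ of each codebook. This restores the average constraint. All users send original codewords with probability tending to $e^{-\nu}$.

Let $z=-\Phi^{-1}(\varepsilon)$, and let $v$ approach a maximizer $v^*$ of (3). At the rate (3), the success probability can then be made to approach at least
$$e^{-\nu}\Phi(z+\gamma\nu\sqrt\beta/\theta_{v^*}).$$
Under the condition of Remark 5, this exceeds $\Phi(z)$ for small $\nu$, so the rate can be increased.

### B. Converse for the per-codeword constraint

Take any sequence of inputs with all $d_k\le0$. Along subsequences there are two cases.

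If $\sum d_k\to-\infty$, then $(\imath^*-nKC)/K\to-\infty$ in probability. This follows from Proposition 1(i), since (4) implies $\psi(u)\le\gamma(u-1)$.

If $\sum|d_k|=O(1)$, apply Proposition 1(ii) with $J=\{k:|d_k|>1/\log K\}$. Here $|J|=O(\log K)$, $v=0$ and $\Lambda_J\le0$.

Hence, for each $x$ and uniformly over admissible $X$,
$$\Pr\big[\imath^*\ge nKC-Kb_0+x\sqrt{nK}\big]\le\Phi(-x/\theta_+)+o(1).$$
Lemma 1 gives the upper bound in (1). Independence of the rows was not used.

### C. Converse for the average constraint

The $u_k$ are now independent, with $\mathbb Eu_k\le1$. By (4),
$$\mathbb Ee^{t\sum_k\psi(u_k)}\le e^{-ah},\qquad h=\sum_k\big[1-\mathbb Eu_k+\mathbb E(\sqrt{u_k}-1)^2\big]\ge0.\tag{6}$$
Markov's inequality, Proposition 1(i) and Lemma 1 give $\log\mathsf M_{\rm av}(\varepsilon)\le nKC+O(K)$ for every $\varepsilon<1$.

Assume (2) and put $z=-\Phi^{-1}(\varepsilon)\ge0$. Suppose that, along a subsequence, there are codes with error at most $\varepsilon$ and
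$$\log\mathsf M-\sqrt K\ge nKC+r\sqrt{nK},\qquad r>\max_{0\le v\le1}\big(-z\theta_v-b_v/\sqrt\beta\big).\tag{7}$$

*Step 1: Tightness.* If $h\to\infty$ along a subsequence, (6) gives $\sum\psi(u_k)\to-\infty$ in probability. The success probability then tends to zero. So $h=O(1)$. Since $(\sqrt{1+d}-1)^2\ge\min(d^2,|d|)/6$,
$$\sum_k|\mathbb Ed_k|+\sum_k\mathbb E\min(d_k^2,|d_k|)=O(1).\tag{8}$$
Splitting at $|d_k|=1$ shows that $|d|^2$ and $\sum d_k$ are tight.

*Step 2: Separating small and large deviations.* For every real $x$,
$$\sum_{i\ge1}2^{-i}|x|\mathbb 1\{|x|>2^{-i}\}\le2\min(x^2,|x|).$$
Let $i_0=\lfloor\log_2\log K\rfloor$. By (8) and the pigeonhole principle, some $\eta=2^{-i}$ with $i_0<i\le2i_0$ satisfies
$$\eta\sum_k\mathbb E\big[|d_k|\mathbb 1\{|d_k|>\eta\}\big]\to0.\tag{9}$$
Put $J=\{k:|d_k|>\eta\}$. Then $\eta^2\mathbb E|J|\to0$ and $\eta\ge(\log K)^{-2}$. Thus $|J|\le K^{1/8}$ with probability tending to one.

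The sum $\sum_{k\notin J}d_k^2$ has bounded mean and variance $O(\eta^2)$. Along a further subsequence, $\beta\sum_{k\notin J}d_k^2$ therefore converges in $L^2$ to a constant $v\ge0$.

Let $\mathcal F$ be generated by $J$ and $(d_k)_{k\in J}$. Given $\mathcal F$, the other $d_k$ are independent and bounded by $\eta$, with means $\mu_k=\mathbb E[d_k\mid |d_k|\le\eta]$. By (8) and (9),
$$\mathbb E\sum_{k\notin J}\mu_k^2\le\eta\sum_k\big|\mathbb E[d_k\mathbb 1\{k\notin J\}]\big|\to0.$$
Consequently the conditional variance of $\sqrt\beta\sum_{k\notin J}(d_k-\mu_k)$ tends to $v$ in probability. By Lindeberg's theorem, its conditional law tends to $\mathcal N(0,v)$ in probability.

*Step 3: Large deviations do not help.* Define
$$U=\mathbb E\Big[\prod_k(1+\gamma d_k)\,\Big|\,\mathcal F\Big]=\prod_{k\in J}(1+\gamma d_k)\prod_{k\notin J}(1+\gamma\mu_k).$$
Independence gives $\mathbb EU\le1$. Moreover,
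$$\Lambda_J=\log U+\gamma\sum_{k\notin J}(d_k-\mu_k)+o_P(1).$$
Apply Lemma 1, then Proposition 1(ii) conditionally on $X$, then the conditional CLT of Step 2. With $r'=r+b_{v\wedge1}/\sqrt\beta$, this yields
$$1-\varepsilon\le\mathbb E\,\Phi\Big(\frac{\sqrt\beta\Lambda_J-r'}{\theta_+}\Big)+o(1)=\mathbb E\,\Phi\Big(\frac{\sqrt\beta\log U-r'}{\theta_v}\Big)+o(1).$$

By (7), $r'>-z\theta_{v\wedge1}\ge-z\theta_v$. So $-r'/\theta_v=z-s$ for some $s>0$. Let $\rho=\varphi(z)/\Phi(z)$. Concavity of $\log\Phi$ gives
$$\Phi\Big(z-s+\frac{\sqrt\beta}{\theta_v}\log U\Big)\le\Phi(z)\,e^{-\rho s}\,U^{\rho\sqrt\beta/\theta_v}.$$
By (2), the exponent of $U$ is at most one. Jensen's inequality now gives $1-\varepsilon\le(1-\varepsilon)e^{-\rho s}$, a contradiction. ∎

## Appendix C. Gaussian tools and related results

Choose $A_0$ so that the convex set $\Omega=\{\|H\|,\|W\|\le A_0\sqrt K\}$ has probability at least $1-e^{-K}$. Unless stated otherwise, Lipschitz constants refer to the Frobenius norm of $(H,W)$ on $\Omega$.

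**Lemma 3 (Concentration).** *Let $f(H,W)$ be real and $L$-Lipschitz. Suppose that $L$, $1/L$ and each moment of $f$ are polynomially bounded in $K$. For large $K$ and all $x\ge0$,*
$$\Pr\big[\Omega\cap\{|f-\mathbb Ef|>(x+1)L\}\big]\le2e^{-x^2},\qquad\mathbb E|f-\mathbb Ef|^4=O(L^4).$$

*Proof.* Apply Gaussian concentration to an $L$-Lipschitz extension of $f|_\Omega$. The difference between $f$ and this extension has exponentially small moments. ∎

On $\Omega$, the matrices $R^{-1}$, $R^{-1/2}$, $G$ and $T$ have bounded spectral norm and are $O(K^{-1/2})$-Lipschitz in Frobenius norm. The law of $T$ is unitarily invariant, and $0\le T\le\mathbf I$. For deterministic unit vectors $e,e'$ and any deterministic matrix $D$, it follows that
$$|e^{\sf H}Te'-\gamma e^{\sf H}e'|\le K^{-1/3}\quad\text{w.o.p.},\tag{10}$$
$$\mathbb E\,TDT=g_1D+g_2(\operatorname{tr}D)\mathbf I.\tag{11}$$
Here $g_2=\mathbb E|T_{12}|^2=O(1/K)$ and $g_1=\mathbb ET_{11}^2-g_2=\gamma^2+O(1/K)$.

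The next lemma is used in both the converse and the achievability proof.

**Lemma 4 (Laplace transform of row energies).** *Let $Z\in\mathbb C^{K'\times n}$, $K'\le K$, have mean $\bar Z$ and independent circular Gaussian columns with common covariance $\Gamma$. Assume $\|\Gamma\|+\|\bar Z\|^2/n=O(1)$. For the rows $z_k$, put $\zeta_k=(|z_k|^2-\mathbb E|z_k|^2)/\sqrt n$. The covariance of $\zeta$ is*
$$\Sigma_{kl}=|\Gamma_{kl}|^2+\tfrac2n\operatorname{Re}\big[\Gamma_{kl}(\bar Z\bar Z^{\sf H})_{lk}\big],\tag{12}$$
*and $\|\Sigma\|=O(1)$. Fix $\kappa,\lambda>0$, and suppose that $\Sigma$ and a real vector $\mu$ satisfy*
$$\|\Sigma-\kappa\mathbf I\|_F^2=o(K),\quad|\mu|^2=O(K),\quad\|\mu\|_\infty=o(\sqrt K),\quad\mu^{\sf T}\Sigma\mu\le\kappa|\mu|^2+o(K).$$
*Then*
$$\log\mathbb Ee^{-\lambda|\mu+\zeta|^2/2}\le-\frac{K'}2\log(1+\lambda\kappa)-\frac{\lambda|\mu|^2}{2(1+\lambda\kappa)}+o(K).$$

*Proof.* Let $\omega$ be a complex vector with $\|\omega\|_\infty=o(\sqrt n)$, and let $D=\operatorname{diag}(\omega)/\sqrt n$. Gaussian integration gives
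$$\log\mathbb Ee^{\omega^{\sf T}\zeta}=\sum_{j\ge2}\Big[\frac nj\operatorname{tr}(\Gamma D)^j+\operatorname{tr}D(\Gamma D)^{j-1}\bar Z\bar Z^{\sf H}\Big]=\tfrac12\omega^{\sf T}\Sigma\omega+O\Big(\frac{\|\omega\|_\infty|\omega|^2}{\sqrt n}\Big).\tag{13}$$
Indeed, the $j$th term is bounded by $nA^j\|D\|^{j-2}\|D\|_F^2$ for a constant $A$. The term $j=2$ gives (12) and the bound on $\|\Sigma\|$.

We use a truncated Hubbard–Stratonovich transform. Let $\tilde s_k$ be i.i.d. $\mathcal N(0,\lambda)$, and let $s_k=\tilde s_k\mathbb 1\{|\tilde s_k|\le K^{1/4}\}$. Since $\cos\le1$,
$$0<e^{-\lambda x^2/2}=\mathbb E\cos(\tilde s_kx)\le\mathbb Ee^{\mathrm is_kx}\qquad(x\in\mathbb R).$$
Put $y=\lambda\mu/(1+\lambda\kappa)$ and write
$$-\tfrac\lambda2|\mu+\zeta|^2=-\tfrac\lambda2|\mu+\zeta-y/\lambda|^2-y^{\sf T}(\mu+\zeta)+\frac{|y|^2}{2\lambda}.$$
Apply the preceding inequality to each coordinate of the first term, and then (13) with $\omega=\mathrm is-y$. For some $\eta\to0$,
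$$\mathbb Ee^{-\lambda|\mu+\zeta|^2/2}\le\exp\Big(\frac{|y|^2}{2\lambda}-y^{\sf T}\mu+\tfrac12y^{\sf T}\Sigma y+o(K)\Big)\,\mathbb Ee^{-s^{\sf T}(\Sigma-\eta\mathbf I)s/2}.$$
By hypothesis, the first exponent is at most $-\lambda|\mu|^2/(2(1+\lambda\kappa))+o(K)$.

Split the last expectation according to the set $S$ of untruncated coordinates. With $\pi_K=\Pr[|\tilde s_1|>K^{1/4}]\to0$, it is at most
$$\sum_S\pi_K^{K'-|S|}\det\big(\mathbf I+\lambda\Sigma_{SS}-\lambda\eta\mathbf I\big)^{-1/2}.$$
These matrices have eigenvalues at least $1/2$. Each log-determinant therefore differs from $|S|\log(1+\lambda\kappa)$ by
$$O\big(\sqrt K\|\Sigma-\kappa\mathbf I\|_F+\eta K\big)=o(K).$$
The sum is thus at most $((1+\lambda\kappa)^{-1/2}+\pi_K)^{K'}e^{o(K)}$. ∎

Define the linear MMSE estimate and its normalized row energies by
$$\hat X=G^{\sf H}R^{-1}Y,\qquad m_k=(|\hat x_k|^2-nT_{kk})/\sqrt n.$$
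Under an i.i.d. $\mathcal{CN}(0,1)$ prior, the posterior of $X$ is Gaussian with mean $\hat X$ and column covariance $\mathbf I-T$. The posterior mean of $\xi$ is then $m$. Its posterior covariance $\hat\Sigma$ is given by (12) with $\Gamma=\mathbf I-T$ and $\bar Z=\hat X$. We regard $m$ and $\hat\Sigma$ as functions of $(Y,G)$, whatever the true input.

Call a deterministic input sequence *regular* if
$$\|B\|=O(1),\qquad\operatorname{tr}B=O(1),\qquad|d|^2=O(1),\qquad\beta K^{-1}\operatorname{tr}B^2\to1.$$

**Lemma 5 (Regular inputs).** *Let $X$ be regular. Let $|J|=o(K)$ and $K^{-1}|\xi_{J^c}|^2\to v$.*

*(i) $(\imath-nKC-\gamma n\sum_kd_k)/\sqrt{nK}\Rightarrow\mathcal N(0,\theta_+^2)$.*

*(ii) W.o.p., $\|m-\gamma^2\xi\|_\infty\le\log K$ and $|m_{J^c}|^2=K\gamma^2y_v+o(K)$.*

*(iii) If also $J=\emptyset$ and $\|d\|_\infty\to0$, then w.o.p.*
$$\|\hat\Sigma-(1-\gamma^2)\mathbf I\|_F^2=o(K),\qquad m^{\sf T}\hat\Sigma m\le(1-\gamma^2)|m|^2+o(K).$$

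*Parts (ii) and (iii) also hold for the channel obtained by deleting a bounded number of users.*

*Proof.* (i) Write $X=sX_0$ with $\|X_0\|_F^2=nK$, so that $s^2=1+\operatorname{tr}B/K$. For the same $(H,W)$, the two information densities differ by
$$(s^2-1)\operatorname{tr}TX_0X_0^{\sf H}+2(s-1)\operatorname{Re}\operatorname{tr}W^{\sf H}R^{-1}GX_0.$$
By Lemma 3, this is $\gamma n\operatorname{tr}B+O_P(1)$. Apply Theorem 1 to $X_0$.

(ii) The matrix $\hat X$ is $O(1)$-Lipschitz and has norm $O(\sqrt K)$ on $\Omega$. Hence the vector $m$ is $O(1)$-Lipschitz. Also,
$$\mathbb E[\hat X\hat X^{\sf H}\mid G]=n(T+TBT).\tag{14}$$
By (11), $\mathbb Em_k=\gamma^2\xi_k+O(K^{-1/2})$. Lemma 3 gives the first assertion and $\operatorname{Var}m_k=O(1)$.

We next compute the average of these variances. Given $G$, the noise in $\hat x_k$ has variance $\nu_k=(T-T^2)_{kk}$ per entry. Thus
$$\operatorname{Var}(m_k\mid G)=\nu_k^2+2\nu_k(T^2+TBT)_{kk}.$$
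All matrix entries appearing here are bounded and have variance $O(1/K)$, and $\mathbb E\operatorname{tr}TBT=O(1)$. With $\chi=\mathbb E(T^2)_{11}$, we obtain
$$K^{-1}\sum_k\mathbb E\operatorname{Var}(m_k\mid G)=(\gamma-\chi)^2+2(\gamma-\chi)\chi+o(1)=\gamma^2-\chi^2+o(1).\tag{15}$$

It remains to treat $\mathbb E[m_k\mid G]=\sqrt n(TBT)_{kk}$. The off-diagonal part of column $k$ of $T$ is $\rho\omega$, where $\rho^2=(T^2)_{kk}-T_{kk}^2$. The vector $\omega$ is uniform on the unit sphere of $\mathbb C^{K-1}$ and independent of $(T_{kk},\rho)$.

Let $B'$ be $B$ with row and column $k$ deleted. Given $(T_{kk},\rho)$, the mean of $\sqrt n(TBT)_{kk}$ is $T_{kk}^2\xi_k+O(K^{-1/2})$. This mean has variance $O((1+\xi_k^2)/K)$, whose average over $k$ vanishes. The conditional variance is
$$n\Big[2T_{kk}^2\rho^2\,\frac{(B^2)_{kk}-d_k^2}{K-1}+\rho^4\,\frac{\operatorname{tr}B'^2-(\operatorname{tr}B')^2/(K-1)}{K(K-1)}\Big].$$
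By regularity, its expectation averaged over $k$ is
$$2\gamma^2(\chi-\gamma^2)+(\chi-\gamma^2)^2+o(1)=\chi^2-\gamma^4+o(1).$$
Adding (15) gives $K^{-1}\sum_k\operatorname{Var}m_k\to\gamma^2-\gamma^4$. Hence $\mathbb E|m_{J^c}|^2=K\gamma^2y_v+o(K)$. Apply Lemma 3 to $|m_{J^c}|$.

(iii) By (10) and (ii), w.o.p. the diagonal entries of $\hat\Sigma$ converge uniformly to
$$(1-\gamma)^2+2\gamma(1-\gamma)=1-\gamma^2.$$
By (10) and (12), the off-diagonal part has squared Frobenius norm $O(K^{-2/3}\cdot K)$. This proves the first assertion.

For a real unit vector $e$, put $D=\operatorname{diag}(e)$ and
$$f_e=e^{\sf T}\hat\Sigma e=\operatorname{tr}\big[D(\mathbf I-T)D(\mathbf I-T+2\hat X\hat X^{\sf H}/n)\big].$$
By (14),
$$\mathbb Ef_e=1-\mathbb E\operatorname{tr}(DT)^2+2\operatorname{tr}\big(B\,\mathbb E[TD(\mathbf I-T)DT]\big).$$
The last expectation is nonnegative definite with trace at most one. It commutes with all diagonal unitary matrices, so it is diagonal. With (11), this gives
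$$\mathbb Ef_e\le1-g_1+2\|d\|_\infty=1-\gamma^2+o(1).$$

By (ii), there is a deterministic $\eta\to0$ such that $\|m\|_\infty\le\eta|m|$ w.o.p. For unit vectors with $\|e\|_\infty\le\eta$, the function $f_e$ is $O(\eta/\sqrt K)$-Lipschitz. For fixed $\tau\in(0,1)$, these vectors admit a $\tau$-net of size at most $(3/\tau)^K$.

On $\Omega$, a deviation of size $\tau$ at a given net point has probability at most $2\exp(-\mathrm{const}\cdot\tau^2K/\eta^2)$. A union bound and $\|\hat\Sigma\|=O(1)$ give $f_{m/|m|}\le1-\gamma^2+O(\tau)$ w.o.p.

Finally, deleting $j$ users changes $\operatorname{tr}T$ by at most $j$. Parts (ii) and (iii) used only $\mathbb ET_{11}=\gamma+O(1/K)$ from Theorem 1, so their proofs still apply. ∎

## Appendix D. Proofs of the main random matrix results

### A. Proof of Proposition 1

We take $q^*=(q_1+q_2+q_3)/3$. The first component handles large powers and singular values. The second handles an atypical value of $\operatorname{tr}B^2$. The third detects the variance of the row energies.

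Put $V=R^{-1/2}Y$. Under $q$, and given $G$, its entries are i.i.d. $\mathcal{CN}(0,1)$.

*Step 1: Bounded powers.* Define
$$\upsilon_k=|\hat x_k|-\sqrt{nT_{kk}},\qquad\Xi=\max(\|V\|,|\upsilon|),\qquad q_0\propto e^{\Xi^2/4}q.$$
For fixed $G$, the function $\Xi$ is $1$-Lipschitz in $V$. Under $q$ we have $\mathbb E|\upsilon|^2\le K$, so $\mathbb E\Xi=O(\sqrt K)$. By Gaussian concentration, the normalizing constant of $q_0$ is $e^{O(K)}$, uniformly in $G$.

Fix $\bar u\ge2$ and put $\ell=\|X\|^2/n$. We claim that, for some $a_0=a_0(\bar u)>0$ and uniformly over inputs with $\max_ku_k\le\bar u$,
$$\log\frac p{q_0}\le nKC+n\sum_k(\gamma d_k-a_0d_k^2)-a_0n\ell+O_P(K).\tag{16}$$

On $\Omega$, both $X$ and $Y$ have Frobenius norm $O(K)$ and spectral norm $O(\sqrt{K(1+\ell)})$. Differentiation shows that $\imath$ and $\sqrt n\,d^{\sf T}m$ are $O(K\sqrt{1+\ell})$-Lipschitz. By Theorem 1, (11) and (14), their means satisfy
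$$\mathbb E\imath=n\mathbb E\log\det R+n\mathbb E\operatorname{tr}TB=nKC+\gamma n\sum_kd_k+O(1),$$
$$\mathbb E\sqrt n\,d^{\sf T}m\ge g_1n|d|^2\ge\tfrac12\gamma^2n|d|^2.$$
On the other hand,
$$\sqrt n\,d^{\sf T}m=\sum_kd_k\big(\upsilon_k^2+2\upsilon_k\sqrt{nT_{kk}}\big)\le\big(\bar u+4\gamma^{-2}\big)|\upsilon|^2+\tfrac14\gamma^2n|d|^2.$$

Let $e$ be a top left singular vector of $X$. Then $\|V\|\ge\sqrt{n\ell\,e^{\sf H}Te}-\|W\|$. By (10), $\|V\|^2\ge\gamma n\ell/4-O(K)$ w.o.p. For small enough $a_0$, these bounds give
$$\Xi^2/4\ge2a_0n(|d|^2+\ell)-O_P\big(K\sqrt{1+\ell}\big).$$
Since $O_P(K\sqrt{1+\ell})\le a_0n\ell+O_P(K)$, the claim (16) follows.

*Step 2: Arbitrary powers.* Let $\pi$ be the following law on $K\times n$ matrices of Gaussian integers. Rows are independent. With probability $1/2$ a row is set to zero, and otherwise its entries are i.i.d. with weights proportional to $(1+|z|^2)^{-2}$. Define
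$$q_1(Y|G)=\sum_{X^\circ}\pi(X^\circ)\,q_0(Y-GX^\circ|G).$$

Given $X$, form $X^\circ$ by rounding the rows with $u_k>\bar u$ to the nearest Gaussian integers and setting the other rows to zero. Concavity of the logarithm gives, for an absolute constant $A_1\ge1$,
$$-\log\pi(X^\circ)\le K\log2+A_1n\sum_{u_k>\bar u}\log u_k.$$
In $X-X^\circ$, the rounded rows have power at most $1/2$, so their terms in (16) are negative. Applying (16) to $X-X^\circ$ gives the bound in (i), with
$$\psi(u)=\begin{cases}\gamma(u-1)-a_0(u-1)^2,&u\le\bar u,\\ A_1\log u,&u>\bar u.\end{cases}$$

To verify (4), choose $\bar u=(4A_1/\gamma)^2$ and then $t\le1/(2A_1)$ small. For $u\le\bar u$, Taylor's formula gives
$$e^{t\psi(u)}\le1+t\gamma(u-1)-\tfrac12ta_0(u-1)^2.$$
For $u>\bar u$, convexity of $s\mapsto u^s$ gives
$$u^{tA_1}-1\le2tA_1(\sqrt u-1)\le\tfrac12t\gamma(u-1).$$
Thus (4) holds with $a=\frac t2\min(a_0,\gamma)$. This proves (i).

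*Step 3: Reduction to regular inputs.* By monotonicity in $x$ and continuity of $\Phi$, it suffices to prove (ii) for fixed $x$ and along subsequences. Its hypotheses imply that $\max_ku_k$ and $\Lambda_J$ are bounded.

If $\ell\to\infty$, then (16) and $q_1\ge2^{-K}q_0$ give $(\imath^*-nKC)/K\to-\infty$ in probability. We may therefore assume that $\ell=O(1)$ and $\beta K^{-1}\operatorname{tr}B^2\to\varrho$ for some $\varrho$. By Step 1, $\imath=nKC+O_P(K)$.

Let $q_2$ be $q$ conditioned on
$$\mathcal E=\Big\{\big|\|V\|_4-(Nn(N+n))^{1/4}\big|>K^{2/3}\Big\}.$$
Under $q$, we have $\mathbb E\|V\|_4^4=Nn(N+n)$, and $\|V\|_4$ is $1$-Lipschitz in $V$. Hence $q(\mathcal E)\le e^{-K^{4/3}/2}$ for large $K$.

Under the true channel, integrating over $W$ gives
$$\mathbb E\big[\|V\|_4^4\mid G\big]=Nn(N+n)+n^2\operatorname{tr}(TB)^2-n(\operatorname{tr}T)^2+2n(n+N-\operatorname{tr}T)\operatorname{tr}TB.$$
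By (11) and Lemma 3,
$$\mathbb E\|V\|_4^4=Nn(N+n)+\gamma^2nK^2(\varrho-1)+o(K^3).$$
Moreover, $\|V\|_4$ is $O(1)$-Lipschitz in $(H,W)$. If $\varrho\ne1$, it therefore concentrates at a distance of order $K^{3/4}$ from $(Nn(N+n))^{1/4}$. Then $\Pr[\mathcal E]\to1$, and again $(\imath^*-nKC)/K\to-\infty$. Only regular inputs remain.

*Step 4: Regular inputs.* Consider pairs $(J,D)$ with $|J|\le K^{1/8}$ and $D$ diagonal, supported on $J$, with entries in $K^{-1}\mathbb Z\cap[-1,K]$. There are $e^{o(K)}$ such pairs. Let $q_D$ be the output density for Gaussian input columns of covariance $\mathbf I+D$. For rational $\lambda>0$, put
$$q_{J,D,\lambda}\propto e^{-\lambda|m_{J^c}|^2/2}\,q_D,$$
normalized for each $G$. Let $q_3$ be the mixture of these densities, uniform in $(J,D)$ and with fixed positive weights on $\lambda$.

For the given $J$, choose $D$ with $|D_{kk}-d_k|\le1/K$ for $k\in J$. The matrix inversion lemma gives
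$$\log\frac q{q_D}=n\log\det(\mathbf I+T_{JJ}D_{JJ})-\operatorname{tr}\big[D_{JJ}(\mathbf I+T_{JJ}D_{JJ})^{-1}\hat X_J\hat X_J^{\sf H}\big].$$
We have $1+\gamma D_{kk}\ge1-\gamma$. By (10), replacing $T_{JJ}$ by $\gamma\mathbf I$ therefore costs $O(n|J|^2K^{-1/3})=o(K)$ w.o.p. Lemma 5(ii) gives $|\hat x_k|^2=n\gamma(1+\gamma d_k)+O(K^{2/3})$. Hence
$$\log\frac q{q_D}=n\sum_{k\in J}\big[\log(1+\gamma d_k)-\gamma d_k\big]+o_P(K).\tag{17}$$

We now bound the normalizing constant of $q_{J,D,\lambda}$. Under $q_D$, the columns of $\hat X$ are centered with covariance $T+TDT$. By (10), w.o.p. $(TDT)_{kl}=O(K^{1/8-2/3})$ for all $k,l\notin J$.

For such $G$, the mean of $m_{J^c}$ under $q_D$ has entries $O(K^{-1/24})$. By (12), its covariance satisfies $\|\Sigma-\gamma^2\mathbf I\|_F^2=o(K)$. Lemma 4 thus bounds the normalizing constant by $(1+\lambda\gamma^2)^{-K/2}e^{o(K)}$.

Under the true channel, Lemma 5(ii) now gives
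$$\log\frac{q_{J,D,\lambda}}{q_D}\ge\frac K2\big[\log(1+\lambda\gamma^2)-\lambda\gamma^2y_v\big]-o_P(K).\tag{18}$$
The supremum of the bracket over rational $\lambda>0$ is $2b_{v\wedge1}$. Combining (17), (18) and Lemma 5(i) proves (ii). ∎

### B. Proof of Proposition 2

Let $X$ have i.i.d. rows of law $P_v$. Couple it with an i.i.d. Gaussian matrix $X^{\rm g}$ having the same row directions. Then $X=\Delta X^{\rm g}$, where $\Delta$ is diagonal and $\|\Delta-\mathbf I\|\to0$ in probability. The standard norm and moment estimates for Gaussian matrices give
$$\|B\|=O_P(1),\qquad\beta K^{-1}\operatorname{tr}B^2\to1\quad\text{in probability}.$$
Independence of the rows gives $\operatorname{tr}B=O_P(1)$. It also gives $K^{-1}|\xi|^2\to v$ and $\|d\|_\infty\to0$ in probability.

Lemma 5 therefore applies conditionally on $X$, also after deleting a bounded number of rows. Lemma 5(i) and the scalar CLT for $\sum_k\xi_k$ yield
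$$(\imath-nKC-\gamma\alpha K)/\sqrt{nK}\Rightarrow\mathcal N(0,\theta_v^2).\tag{19}$$

For $S\subset[K]$, put $s=|S|$ and $j=K-s$. Let $q_S$ be the analogue of $p_S$ for Gaussian inputs. Define
$$\imath_S=\log(p/q_S),\qquad L_S=\log(p_S/q_S).$$
We show that, among the $2^K-1$ tests of Lemma 2, only $S=[K]$ matters.

*Step 1: The Gaussian densities.* There is $a_1>0$ such that, with probability tending to one and for all $S$,
$$\imath_S\ge\begin{cases}sn(C+a_1),&s\le K/2,\\ \imath-jn(C-a_1),&s>K/2.\end{cases}\tag{20}$$

To see this, let $G_S$ be $G$ with the columns outside $S$ set to zero, and let $R_S=\mathbf I+G_SG_S^{\sf H}$. Let $\Pi_S$ be the orthogonal projection onto the range of $[G_S\ \ \mathbf I_N]^{\sf H}$, and let $\mathcal X$ be $X$ stacked above $W$. Then
$$\imath_S=n\log\det R_S+\|\Pi_S\mathcal X\|_F^2-\|W\|_F^2.$$

Suppose that $S'\subset S$ and $|S\setminus S'|=i$, and fix $\tau\in(0,1)$. The ranges of $\Pi_S$ and $\Pi_{S'}$ have dimension $N$ and share a subspace of dimension at least $N-i$. So $\Pi_S-\Pi_{S'}$ is a difference of two projections of equal rank at most $i$.

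With $X^{\rm g}$ in place of $X$, the quantity $\operatorname{tr}(\Pi_S-\Pi_{S'})\mathcal X\mathcal X^{\sf H}$ is a difference of two gamma variables of equal shape at most $ni$. Its modulus exceeds $\tau ni$ with probability at most $4e^{-\mathrm{const}\cdot\tau^2ni}$. Restoring $X$ changes $\mathcal X\mathcal X^{\sf H}$ by $o_P(n)$ in spectral norm. It thus changes this quantity by $i\,o_P(n)$, uniformly in $S$ and $S'$.

The gradient in $G$ of $\log\det R_S-\log\det R_{S'}$ is $2(R_S^{-1}G_S-R_{S'}^{-1}G_{S'})$. It has rank at most $2i$ and norm at most $2$. This difference is therefore globally $O(\sqrt{i/K})$-Lipschitz in $H$. It deviates from its mean by more than $\tau i$ with probability at most $2e^{-\mathrm{const}\cdot\tau^2Ki}$.

Take a union bound over the pairs $(\emptyset,S)$ and $(S,[K])$, of which at most $2K^i$ have a given $i$. With $f(s)=\mathbb E\log\det R_S$, we get, uniformly in $S$,
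$$\imath_S=nf(s)+s\,o_P(n),\qquad\imath-\imath_S=n(f(K)-f(s))+j\,o_P(n).$$

The increment $f(s+1)-f(s)$ equals $\mathbb E\log(1+g^{\sf H}R_S^{-1}g)$, where $g$ is a column of $G$ outside $S$. It is nonincreasing in $s$. By the Marčenko–Pastur law (see [8]), it tends to $\log(1+\delta(x))$ as $s/K\to x$, where
$$\sigma^2\delta(x)+\frac{x\delta(x)}{1+\delta(x)}=c.$$
Since $\delta(x)$ is strictly decreasing and $f(K)/K\to C$, we have $\lim f(\lfloor K/2\rfloor)/K>C/2$. Concavity of $f$ now gives (20).

*Step 2: The likelihood ratios.* For every $\tau>0$ there is $A_2>0$ with the following property. For each fixed $j_0$, with probability tending to one,
$$L_S\le A_2s+t_s\ \text{ for all }S,\qquad L_S\le K(b_v+\tau)\ \text{ whenever }j\le j_0.\tag{21}$$

First let $v>0$. By Bayes' formula, $e^{L_S}$ is the posterior mean of $\prod_{k\in S}w(x_k)$ under the Gaussian prior. The first bound follows from $w\le Z_n^{-1}$.

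For $S=[K]$, apply Lemma 4 to this posterior, with $\kappa=1-\gamma^2$ and $\mu=m-a_n\mathbf 1$. Lemma 5(ii) and (iii) verify its hypotheses. Note that $(1+\lambda\kappa)/(1+\lambda)=y_v$. If the true input satisfies $K^{-1}|\xi|^2\to v_0$, we obtain w.o.p.
$$\frac{L_S}K\le-\frac12\log y_v-\frac{(1-y_v)\,y_{v_0}}{2y_v}+o(1).\tag{22}$$
For $v_0=v$, the right side is $b_v+o(1)$.

For $j\le j_0$, subtract the known signals from $Y$ and apply the same argument to the remaining $K-j$ users. There are only polynomially many such sets, so (21) follows.

Now let $v=0$. Let $p_S'$ correspond to (5) with a small parameter $v'>0$ and $a_n=0$. Write
$$L_S=\log(p'_S/q_S)+\log(p_S/p'_S).$$
The first term is at most a constant times $s$. For $j\le j_0$, it obeys (22) with $(v,v_0)$ replaced by $(v',0)$, and that bound tends to $b_0$ as $v'\downarrow0$.

For the second term, couple $x\sim P_0$ and $x'\sim P_{v'}$ with the same direction. Then $|x-x'|\le|\xi'|$. Put $g_0=A_0/\sigma$. On $\{\|G\|\le g_0\}$, joint convexity of $(x,y)\mapsto x^2/y$ gives
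$$\mathbb E\Big[\frac{p_S}{p_S'}\,\Big|\,G\Big]\le\mathbb E\big[e^{2\|G_S(X-X')\|_F^2}\mid G\big]\le\big(\mathbb Ee^{2g_0^2\xi'^2}\big)^s.$$
For small $v'$, the last base tends to $(1-4g_0^2v')^{-1/2}$, which is less than $e^{\tau/2}$. By Markov's inequality and $\sum_{S\ne\emptyset}e^{-t_s}=1/K$, with probability tending to one,
$$\log(p_S/p'_S)\le\tau s/2+t_s\quad\text{for all }S.$$
Taking $v'$ small enough proves (21) for $v=0$.

*Step 3: Conclusion.* Choose $j_0\ge2A_2/(a_1\beta)$. Suppose that (20) and (21) hold and that
$$\imath\ge K\log M+K(b_v+2\tau).\tag{23}$$
We have $\log M=nC+O(1)$ and $t_s\le(\min(s,j)+2)\log K$. Therefore $\log(p/p_S)-s\log M$ is at least

- $s(a_1n-O(1))-t_s$, if $1\le s\le K/2$;
- $j(a_1n/2-O(1))-t_s$, if $j_0<j<K/2$;
- $\tau K$, if $j\le j_0$.

For large $K$, each of these exceeds $t_s$, so every test in Lemma 2 is passed. The ensemble error probability is thus at most the probability that (23) fails, plus $o(1)$. Apply (19) and let $\tau\downarrow0$. ∎
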